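# ON THE CONJUGATE GRADIENT METHOD FOR MILDLY NONSYMMETRIC AUGMENTED BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salkuyeh, Abdolmaleki and Karimi (J. Appl. Math. & Informatics 36 (2018) 459–474) apply their splitting preconditioner by running the conjugate gradient (CG) method on an augmented block. One of their tests is an Oseen problem, for which this block is not symmetric. We ask how fast and how far unmodified CG converges on such a matrix in exact arithmetic. Let the symmetric part $H$ be positive definite with condition number $\kappa$, let $K$ be the skew part, and suppose that $\beta=\|KH^{-1/2}\|_2/\sqrt{\lambda_{\min}(H)}\in(0,1/4]$. For $k$ up to order $\sqrt\kappa/\beta^2$, the best of the first $k$ residuals satisfies, in the $H^{-1}$-norm and up to an algebraic factor, the classical bound $\exp(-2k/\sqrt\kappa)$ with $\sqrt\kappa$ replaced by $\sqrt\kappa+2\beta k$. For every $\kappa$, the worst-case attainable relative residual lies between $\sqrt{2\pi/\beta}\,e^{-\pi/(2\beta)}$ and $12\beta^{-5/2}e^{-1/\beta}$. For $\beta\le1/10$, a restart rule based on bounds for the spectrum of $H$ gains each further digit in $O(\sqrt\kappa)$ steps.

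*AMS Mathematics Subject Classification:* 65F10, 65F50, 65N22.

*Key words and phrases:* Saddle point problem, splitting preconditioner, conjugate gradient method, nonsymmetric matrix, attainable accuracy.

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ have a symmetric positive definite (SPD) symmetric part, and let $B\in\mathbb R^{m\times n}$ have full row rank. The associated saddle point problem is

$$
\begin{pmatrix}A&B^T\\-B&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\-g\end{pmatrix}. \tag{1}
$$

For symmetric $A$, Cao et al. [2] gave an unconditionally convergent splitting of (1). Salkuyeh et al. [15] added a second parameter and obtained the GPIU2 preconditioner

$$
\mathcal Q_{\eta,\theta}=\begin{pmatrix}A+\eta\theta B^TB&0\\-(1+\theta)B&\frac1\eta I\end{pmatrix}.
$$

Each application requires the solution of a system $Sz=r_0$, where $S=A+\delta B^TB$ and $\delta=\eta\theta$. In [15], $\delta$ is given the value $\delta^*=\|A\|_2/\|B\|_2^2$ of Golub and Greif [4], and the system is solved to a relative residual of $10^{-6}$ by the CG method [9]. With $z_0=0$, $p_0=r_0$ and the Euclidean norm $\|\cdot\|$, the standard form of this method is

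$$
z_{k+1}=z_k+\alpha_kp_k,\quad r_{k+1}=r_k-\alpha_kSp_k,\quad p_{k+1}=r_{k+1}+\frac{\|r_{k+1}\|^2}{\|r_k\|^2}p_k,\quad \alpha_k=\frac{\|r_k\|^2}{p_k^TSp_k}. \tag{2}
$$

The same implementation is specified for the Oseen problem in [15, Example 5.2], where convection makes $S$ nonsymmetric. The residuals of (2) then need not be orthogonal, and the iterates need not be optimal. This raises the question of what accuracy (2) can still be relied on to deliver, and at what speed.

Most work on nonsymmetric systems changes the recurrence. Faber and Manteuffel [3] showed that optimal short recurrences exist only for special matrices, and Widlund [16] studied one for shifted skew-symmetric matrices. Golub and Ye [6] and Notay [14] analysed flexible variants, which enforce a local conjugacy that (2) lacks. Bouwmeester et al. [1] observed that with a nonsymmetric preconditioner the standard method stalls while the flexible one converges.

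The closest results for the unmodified method are the perturbation theories of Greenbaum [8] and, for the Lanczos process, of Musco et al. [13]. They are designed for rounding errors and require a perturbation that shrinks as the number of steps grows. They do not cover a fixed convection term under mesh refinement.

Write $S=H+K$ with $H^T=H$ and $K^T=-K$. Throughout, arithmetic is exact, and $\mu,L,\beta$ are positive numbers such that

$$
\mu I\preceq H\preceq LI,\qquad |v^TKw|\le\beta\sqrt\mu\,\|v\|\,\|w\|_H\quad\text{for all }v,w. \tag{3}
$$

Here $\|w\|_H^2=w^THw$, and we set $\kappa=L/\mu$. For Oseen problems on quasi-uniform meshes, $\beta$ can be taken proportional to the Reynolds number, independently of the mesh size and of $\delta$ (Example 5.1). We measure residuals in the $H^{-1}$-norm. Since $\|Sv\|_{H^{-1}}^2=\|v\|_H^2+\|Kv\|_{H^{-1}}^2$, this is the energy norm of the error up to a factor $\sqrt{1+\beta^2}$.

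Our main theorem has the following consequence. If $s=2k/\sqrt\kappa$ satisfies $\beta(2+\beta(s+2))\le1$, then

$$
\min_{j\le k}\frac{\|r_j\|_{H^{-1}}}{\|r_0\|_{H^{-1}}}\le\sqrt{2e(s+3)}\,\bigl(1+\beta(s+2)\bigr)^2\exp\Bigl(-\frac{2k}{\sqrt\kappa+2\beta k}\Bigr). \tag{4}
$$

Thus CG starts at the Chebyshev rate, and a skew part of size $\beta$ limits it only at a level exponentially small in $1/\beta$. An exactly solvable family shows that such a limit does occur.

The proof uses a potential that grows by a Chebyshev factor at every step. Karimi and Vavasis [10] used a different potential to obtain a rate of order $1/\sqrt\kappa$ for symmetric matrices. When $\beta=0$, the two scalar sequences in our potential reduce to the Gauss–Radau recurrences of Golub and Meurant [5] and Meurant and Tichý [11]. We justify them without orthogonality, by quadratic inequalities that resemble the first integrals of the discrete systems of Moser and Veselov [12].

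Section 2 proves the convergence bound, and Section 3 treats the attainable accuracy. Section 4 applies the results to the preconditioner and gives a restart rule. Two examples follow in Section 5, and Section 6 concludes.

## 2. Convergence of the method

Dividing $S$ by $\mu$ does not change $r_k$ or $p_k$, so we take $\mu=1$ in the lemmas and proofs. The iteration stops if a residual vanishes. Until then, induction in (2) gives $p_j^Tr_j=\|r_j\|^2$ and $p_j^Tr_{j+1}=0$, so there is no breakdown. Put

$$
q_j=\frac{p_j}{\|r_j\|^2},\qquad N_j=\|q_j\|^2,\qquad Q_j=q_j^THq_j,\qquad t_j=\frac{N_j}{Q_j}\le1,\qquad d_j=-\frac{Kq_j}{Q_j}.
$$

Then

$$
r_{j+1}=r_j-\frac{Hq_j}{Q_j}+d_j,\qquad q_{j+1}=q_j+\frac{r_{j+1}}{\|r_{j+1}\|^2},\qquad q_j^Tr_j=1,\qquad q_j^Tr_{j+1}=0. \tag{5}
$$

It follows that

$$
N_{j+1}=N_j+\|r_{j+1}\|^{-2},\qquad N_{j+1}r_{j+1}-q_{j+1}=N_jr_{j+1}-q_j,\qquad N_0r_0=q_0. \tag{6}
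$$

By (3) and the skew symmetry of $K$, we have $\|Kq\|\le\beta\|q\|_H$ and $\|Kq\|_{H^{-1}}\le\beta\|q\|$. Hence

$$
Q_j\|d_j\|^2\le\beta^2,\qquad N_j\|d_j\|_{H^{-1}}^2\le\beta^2t_j^2. \tag{7}
$$

For an SPD matrix $D$, write $[v]_D=v^TD^{-1}v$. Since $[v]_D=\max_w(2w^Tv-w^TDw)$,

$$
[v_1+v_2]_{D_1+D_2}\le[v_1]_{D_1}+[v_2]_{D_2}. \tag{8}
$$

The first lemma will absorb $d_j$ at each end of the spectrum.

**Lemma 2.1.** *Let $c,h>0$, and let $X$, $Y$ and $c^2X-Y$ be SPD. Suppose that $[u]_Y=1$, $[d]_X\le h^2$ and*

$$
[v-\omega u]_{c^2X-Y}\le\omega(1-\omega).
$$

*Put $c'=c+2h$ and $\omega'=(c\omega+h)/c'$. Then $0<\omega'<1$ and*

$$
[v+d-\omega'u]_{c'^2X-Y}\le\omega'(1-\omega').
$$

*Proof.* The hypothesis forces $0\le\omega\le1$. Let $\lambda=c/c'$ and $\rho=\omega-\frac12$. Then $1-\lambda=2h/c'$ and $\omega'-\frac12=\lambda\rho$, so $0<\omega'<1$. Apply (8) to the decompositions

$$
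v+d-\omega'u=(v-\omega u)+d+(1-\lambda)\rho u,
$$

$$
c'^2X-Y=\frac1\lambda(c^2X-Y)+(1-\lambda)c'^2X+\frac{1-\lambda}{\lambda}Y.
$$

This gives the upper bound

$$
\lambda\Bigl(\frac14-\rho^2\Bigr)+\frac{1-\lambda}4+\lambda(1-\lambda)\rho^2=\frac14-\lambda^2\rho^2=\omega'(1-\omega').\qquad\square
$$

We measure the progress of the iteration by the computable numbers

$$
\sigma_k=\frac{2k}{\sqrt\kappa},\qquad \tau_k=2\mu\sum_{j<k}\frac{p_j^Tp_j}{p_j^TSp_j},\qquad s_k=\max\{\sigma_k,\tau_k\}. \tag{9}
$$

Since $\tau_{j+1}-\tau_j=2t_j$, the sequence $s_k$ increases from $0$ in steps of at most $2$. For a number $a_0\in(0,1)$, to be chosen later, define

$$
a(s)=\frac{a_0}{1+a_0\beta s},\qquad a_j=a(\tau_j),\qquad c_j=\frac{\sqrt\kappa}{a(\sigma_j)}.
$$

Then

$$
a_{j+1}^{-1}=a_j^{-1}+2\beta t_j,\qquad c_{j+1}=c_j+2\beta,\qquad a_j^2I\prec H\prec c_j^2I. \tag{10}
$$

The widening interval $[a_j^2,c_j^2]$ will take the place of the spectral interval. The next two lemmas treat its endpoints. In both we assume that $r_0,\dots,r_k$ are nonzero, and in the proofs we drop the index $j$ from $r,q,d,N,Q,t$.

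**Lemma 2.2.** *There are positive numbers $W_0,\dots,W_k$ such that*

$$
\frac1{W_0}\le\frac{a_0^2}{1-a_0^2}\|r_0\|_{H^{-1}}^2,\qquad \|r_j\|_{H^{-1}}^2\le\frac1{a_j^2(N_j+W_j)}\quad(j\le k), \tag{11}
$$

$$
\frac1{N_j+W_j}-\frac1{N_j+W_{j+1}}\ge\frac{a_{j+1}(a_j-\beta)}{Q_j}\quad(j<k). \tag{12}
$$

*Proof.* Let $D_j=a_j^{-2}H-I$. We construct $W_j>0$ satisfying

$$
[(N_j+W_j)r_j-q_j]_{D_j}\le W_j. \tag{13}
$$

By (6), we may take $W_0=1/[r_0]_{D_0}$. The first inequality in (11) follows from $D_0\succeq(a_0^{-2}-1)H$.

Suppose that (13) holds at $j$. Put $\omega=N/(N+W_j)$ and $\psi=r-\omega q/N$. Then (13) says that $N[\psi]_{D_j}\le\omega(1-\omega)$. By (8),

$$
a_j^2\|r\|_{H^{-1}}^2=[r]_{D_j+I}\le[\psi]_{D_j}+\frac{\omega^2}N\le\frac\omega N,
$$

which is the second inequality in (11).

Now let $j<k$, and put $\tilde r=r-Hq/Q$ and $\tilde\omega=\omega-a_j^2t$. We have

$$
\tilde r-\tilde\omega q/N=\psi-(a_j^2/Q)D_jq,\qquad q^T\psi=1-\omega.
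$$

Therefore

$$
N[\tilde r-\tilde\omega q/N]_{D_j}=N[\psi]_{D_j}-2a_j^2t(1-\omega)+a_j^2t-a_j^4t^2\le\tilde\omega(1-\tilde\omega).
$$

Apply Lemma 2.1 with $X=H$, $Y=I$, $c=1/a_j$, $h=\beta t$, $u=q/\sqrt N$, $v=\sqrt N\,\tilde r$, the parameter $\tilde\omega$ and the perturbation $\sqrt N\,d$. By (5), (7) and (10), it gives

$$
N[r_{j+1}-\omega'q/N]_{D_{j+1}}\le\omega'(1-\omega'),\qquad \omega'=a_{j+1}\Bigl(\frac\omega{a_j}-a_jt+\beta t\Bigr)\in(0,1).
$$

Define $W_{j+1}>0$ by $\omega'=N/(N+W_{j+1})$. Multiplying the last inequality by $N/\omega'^2$ and using (6) gives (13) at $j+1$. Finally, $a_{j+1}\le a_j$ implies $\omega-\omega'\ge a_{j+1}(a_j-\beta)t$. Division by $N$ gives (12). $\square$

**Lemma 2.3.** *There are numbers $V_0,\dots,V_k$ with $0<V_j<N_j$ such that, for $j<k$, we have $V_{j+1}>N_j$ and*

$$
\frac1{N_j-V_j}+\frac1{V_{j+1}-N_j}\le\frac{c_{j+1}(c_j+\beta)}{Q_j}. \tag{14}
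$$

*Proof.* Let $F_j=c_j^2I-H$. We construct $V_j\in(0,N_j)$ satisfying

$$
c_j^2[(N_j-V_j)r_j-q_j]_{F_j}\le V_j. \tag{15}
$$

Note that $c_j^2[v]_{F_j}>\|v\|^2$ for $v\ne0$. By (6), we may therefore take $V_0=1/(c_0^2[r_0]_{F_0})<N_0$.

We need the following identity. Let $F=c^2I-H$ be SPD, let $\omega$ be real, and put $\xi=c^2\omega/Q$. For any vector $v$, we have $v-\xi q=(v-\omega Hq/Q)-(\omega/Q)Fq$. Expanding the square gives

$$
c^2[v-\xi q]_F-(N\xi^2-\xi)=\frac{c^2}Q\Bigl(Q[v-\omega Hq/Q]_F-\omega(2q^Tv-1-\omega)\Bigr). \tag{16}
$$

Suppose that (15) holds at some $j<k$. In (16), take $c=c_j$, $v=r$ and $\xi=1/(N-V_j)$. Then $N\xi^2-\xi=V_j\xi^2$, so the left side is nonpositive. Since $q^Tr=1$,

$$
Q[r-\omega Hq/Q]_{F_j}\le\omega(1-\omega),\qquad \omega=\frac{Q}{c_j^2(N-V_j)}.
$$

Apply Lemma 2.1 with $X=I$, $Y=H$, $c=c_j$, $h=\beta$, $u=Hq/\sqrt Q$, $v=\sqrt Q\,r$ and the perturbation $\sqrt Q\,d$. By (5), (7) and (10), it gives

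$$
Q[r_{j+1}-(\omega'-1)Hq/Q]_{F_{j+1}}\le\omega'(1-\omega'),\qquad \omega'=\frac{c_j\omega+\beta}{c_{j+1}}\in(0,1).
$$

Use (16) again, now with $c=c_{j+1}$, $v=r_{j+1}$ and $\omega'-1$ in place of $\omega$. Since $q^Tr_{j+1}=0$, the right side is nonpositive. Thus

$$
c_{j+1}^2[r_{j+1}-\xi'q]_{F_{j+1}}\le N\xi'^2-\xi',\qquad \xi'=c_{j+1}^2(\omega'-1)/Q<0.
$$

Set $V_{j+1}=N-1/\xi'>N$. Division by $\xi'^2$ yields

$$
c_{j+1}^2[(N-V_{j+1})r_{j+1}-q]_{F_{j+1}}\le V_{j+1},
$$

which is (15) at $j+1$ by (6). The left side exceeds $(V_{j+1}-N)^2\|r_{j+1}\|^2+N$. Hence $V_{j+1}-N<\|r_{j+1}\|^{-2}$, that is, $V_{j+1}<N_{j+1}$.

Finally, $Q$ times the left side of (14) equals

$$
c_j^2\omega+c_{j+1}^2(1-\omega')=c_j^2\omega+c_{j+1}\bigl(c_j(1-\omega)+\beta\bigr)\le c_{j+1}(c_j+\beta).\qquad\square
$$

We can now prove the main result.

**Theorem 2.4.** *Let $S$ satisfy (3), and let $r_k$ be generated by (2) from any $r_0\neq0$. If the number $s_k$ in (9) satisfies $\beta(2+\beta s_k)\le1$, then*

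$$
\|r_k\|_{H^{-1}}\le\sqrt{2e(1+\ell)}\,(1+\beta s_k)^2\,e^{-\ell}\,\|r_0\|_{H^{-1}},\qquad \ell=\frac{s_k}{1+\beta s_k}. \tag{17}
$$

*Proof.* We may assume that $r_k\ne0$. Choose $a_0^2=1-1/(2\ell+2)$. Then $1/a_0<2$, so $\beta<a(s)<1$ on $[0,s_k]$. On this interval define

$$
\varphi(s)=\int_0^sa(v)\bigl(a(v)-\beta\bigr)\,dv=a_0a(s)s-\log(1+a_0\beta s).
$$

For $s\le s'$, we have $\int_s^{s'}a^2=a(s)a(s')(s'-s)$ and $\int_s^{s'}a\ge a(s')(s'-s)$. Hence

$$
\varphi(s')-\varphi(s)\le a(s')\bigl(a(s)-\beta\bigr)(s'-s). \tag{18}
$$

Our potential is $P_j=V_j+W_j$. We bound its growth in two ways.

First, (12) gives $W_{j+1}>W_j$. Integrating $1/w\ge4N_j/(N_j+w)^2$ over $[W_j,W_{j+1}]$ and using (12), we obtain

$$
\log\frac{W_{j+1}}{W_j}\ge4a_{j+1}(a_j-\beta)t_j=2a_{j+1}(a_j-\beta)(\tau_{j+1}-\tau_j).
$$

Summing and using (18),

$$
P_j\ge W_j\ge W_0e^{2\varphi(\tau_j)}\qquad(j\le k). \tag{19}
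$$

Second, for $j<k$ put

$$
\gamma_j=a(s_{j+1})\bigl(a(s_j)-\beta\bigr)\in(0,1),\qquad \chi=\sqrt\kappa/\gamma_j>1.
$$

Since $a$ is decreasing, $a_{j+1}(a_j-\beta)\ge\gamma_j$ and $c_{j+1}\le\sqrt\kappa/a(s_{j+1})$. Moreover,

$$
c_j+\beta\le\sqrt\kappa\Bigl(\frac1{a(s_j)}+\beta\Bigr)\le\frac{\sqrt\kappa}{a(s_j)-\beta}.
$$

Thus $c_{j+1}(c_j+\beta)\le\kappa/\gamma_j$, and (12) and (14) imply

$$
\frac1{N_j-V_j}+\frac1{V_{j+1}-N_j}\le\frac{\chi^2}{N_j+W_j}-\frac{\chi^2}{N_j+W_{j+1}}.
$$

The Cauchy–Schwarz inequality gives

$$
\frac{\chi^2}{N_j+W_j}\le\frac1{N_j-V_j}+\frac{(\chi-1)^2}{P_j},\qquad \frac{(\chi+1)^2}{P_{j+1}}\le\frac1{V_{j+1}-N_j}+\frac{\chi^2}{N_j+W_{j+1}}.
$$

Adding these three inequalities, we find

$$
\frac{P_{j+1}}{P_j}\ge\Bigl(\frac{\chi+1}{\chi-1}\Bigr)^2\ge e^{4\gamma_j/\sqrt\kappa}. \tag{20}
$$

We claim that $P_j\ge W_0e^{2\varphi(s_j)}$ for all $j\le k$. This holds at $j=0$. Suppose that it holds at $j<k$. If $s_{j+1}=\tau_{j+1}$, it holds at $j+1$ by (19). Otherwise $s_{j+1}=\sigma_{j+1}$, so $s_{j+1}-s_j\le2/\sqrt\kappa$, and it follows from (18) and (20).

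Since $N_k+W_k>P_k$, the claim and (11) yield

$$
\|r_k\|_{H^{-1}}\le\frac{a_0}{a(s_k)}\,\frac{e^{-\varphi(s_k)}}{\sqrt{1-a_0^2}}\,\|r_0\|_{H^{-1}}.
$$

Here $a_0/a(s_k)\le1+\beta s_k$ and $1-a_0^2=1/(2\ell+2)$. Also,

$$
\varphi(s_k)\ge a_0^2\ell-\log(1+\beta s_k)\ge\ell-\tfrac12-\log(1+\beta s_k).
$$

This proves (17). $\square$

**Corollary 2.5.** *Let (3) hold, and let $s>0$ satisfy $\beta(2+\beta(s+2))\le1$. Let $j$ be the first index with $s_j\ge s$ or $r_j=0$. Then $j\le\lceil s\sqrt\kappa/2\rceil$ and*

$$
\|r_j\|_{H^{-1}}\le\Phi(s)\|r_0\|_{H^{-1}},\qquad \Phi(s)=\sqrt{2e(s+3)}\,\bigl(1+\beta(s+2)\bigr)^2e^{-s/(1+\beta s)}.
$$

*Proof.* The bound on $j$ follows from $s_j\ge\sigma_j$. If $r_j\neq0$, then $s\le s_j\le s+2$. Apply (17), noting that $s/(1+\beta s)\le\ell\le s+2$. $\square$

Taking $s=2k/\sqrt\kappa$ gives (4).

**Remark 2.1.** The factor $2$ in the numerator of the exponent in (4) cannot be increased uniformly in $\kappa$ and $\beta$. Indeed, for every $k$ and $\kappa>1$, some SPD system attains the relative energy error $1/T_k\bigl(\frac{\kappa+1}{\kappa-1}\bigr)$ at step $k$, where $T_k$ is the Chebyshev polynomial [7]. Such a system satisfies (3) for every $\beta>0$.

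**Remark 2.2.** CG with an SPD preconditioner $CC^T$ is (2) applied to $C^{-1}SC^{-T}$. The results therefore cover it, with (3) imposed on that matrix.

## 3. Attainable accuracy

The exponent $\ell$ in (17) never exceeds $1/\beta$. To see that a limit of this order is necessary, we determine the worst case for $\kappa=1$ exactly. By Remark 2.2, this case includes preconditioning by the symmetric part.

**Theorem 3.1.** *Let $S=I+K$, where $K^T=-K$ and $\|K\|_2\le\beta$. Then*

$$
\frac{\|r_k\|^2}{\|r_0\|^2}\le G_k:=(1+k^2\beta^2)\prod_{j=1}^k\Bigl(1+\frac1{j^2\beta^2}\Bigr)^{-1}. \tag{21}
$$

*If $K^TK=\beta^2I$, equality holds for every $k$ and every $r_0\ne0$.*

*Proof.* Here $Q_j=N_j$. Put $\zeta_0=0$ and $\zeta_j=\sqrt{N_{j-1}}\,\|r_j\|$ for $j\ge1$. By (5) and (6),

$$
N_j\|r_j\|^2=1+\zeta_j^2,\qquad N_j\|r_j-q_j/N_j\|^2=\zeta_j^2.
$$

The second identity, (5) and (7) give $\zeta_{j+1}\le\zeta_j+\beta$, so $\zeta_j\le j\beta$. The first gives $\|r_{j+1}\|^2/\|r_j\|^2=\zeta_{j+1}^2/(1+\zeta_j^2)$. Hence

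$$
\frac{\|r_k\|^2}{\|r_0\|^2}=(1+\zeta_k^2)\prod_{j=1}^k\frac{\zeta_j^2}{1+\zeta_j^2}.
$$

The right side is nondecreasing in each $\zeta_j$, which proves (21).

Now let $K^TK=\beta^2I$. By (5),

$$
r_{j+1}^TKq_j=r_j^TKq_j-\beta^2,\qquad r_{j+1}^TKq_{j+1}=r_{j+1}^TKq_j.
$$

Since $r_0^TKq_0=0$, induction gives $r_j^TKq_{j-1}=-j\beta^2$. In particular, no residual vanishes. The Cauchy–Schwarz inequality gives $\zeta_j\ge j\beta$, so $\zeta_j=j\beta$. $\square$

Define the worst-case attainable accuracy by

$$
\mathcal E(\beta,\kappa)=\sup\,\inf_{k\ge0}\frac{\|r_k\|_{H^{-1}}}{\|r_0\|_{H^{-1}}}.
$$

The supremum is taken over all dimensions, all $S$ satisfying (3) with $L/\mu=\kappa$, and all $r_0\ne0$.

**Theorem 3.2.** *For $0<\beta\le1/4$ and every $\kappa\ge1$,*

$$
\sqrt{2\pi/\beta}\;e^{-\pi/(2\beta)}\le\mathcal E(\beta,\kappa)\le12\,\beta^{-5/2}e^{-1/\beta}. \tag{22}
$$

*A relative residual no larger than the upper bound occurs within $\sqrt\kappa/(2\beta^2)$ steps. Moreover, $\beta\log\mathcal E(\beta,1)\to-\pi/2$ as $\beta\to0$.*

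*Proof.* Let $\bar s=(1-2\beta)/\beta^2\ge8$. Unless the iteration terminates earlier, there is an index $k$ with $\bar s-2\le s_k\le\bar s$. It satisfies $k\le\sqrt\kappa/(2\beta^2)$ and the hypothesis of Theorem 2.4. The number $b=\beta(1+\beta s_k)$ lies in $[1-\beta-2\beta^2,\,1-\beta]\subset[5/8,1]$, and $\ell=1/\beta-1/b$. Therefore

$$
1+\ell\le1/\beta,\qquad 1+\beta s_k\le1/\beta,\qquad e^{-\ell}\le e^{8/5}e^{-1/\beta}.
$$

Since $\sqrt{2e}\,e^{8/5}<12$, (17) gives the upper bound.

The matrices for which equality holds in Theorem 3.1 are admissible for every $\kappa\ge1$. Euler's product for $\sinh$ gives

$$
G_k\ge(1+k^2\beta^2)\frac{\pi/\beta}{\sinh(\pi/\beta)}\ge\frac{2\pi}\beta e^{-\pi/\beta}, \tag{23}
$$

which proves the lower bound.

For $k=\lceil\beta^{-2}\rceil$, we have $\prod_{j>k}(1+j^{-2}\beta^{-2})\le e$. The first inequality in (23) then loses at most a factor $e$. Since $\mathcal E(\beta,1)^2=\inf_kG_k$, the limit follows. $\square$

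**Remark 3.1.** Theorem 3.2 shows that $\log(1/\mathcal E)$ has order $1/\beta$ as $\beta\to0$, uniformly in $\kappa$. For $\kappa>1$ we have not determined the leading constant. The theorem places it between $1$ and $\pi/2$.

## 4. Practical implementation

The hypothesis (3) needs to be checked only for $A$. Suppose that $A$, with symmetric part $H_A$, satisfies it with constants $\mu$ and $\beta$. The matrix $S=A+\delta B^TB$ has the same skew part, and its symmetric part is at least $H_A$. Hence, for every $\delta\ge0$, it satisfies (3) with the same $\mu$ and $\beta$ and with $L=\|A\|_2+\delta\|B\|_2^2$. For $\delta=\delta^*$ we may take $\kappa=2\|A\|_2/\mu$.

The stopping test in [15] uses the Euclidean norm, for which

$$
\frac{\|r_k\|}{\|r_0\|}\le\sqrt\kappa\,\frac{\|r_k\|_{H^{-1}}}{\|r_0\|_{H^{-1}}}.
$$

If the number of inner steps is not capped, Theorem 3.2 shows that the tolerance $tol_{in}$ is met for every right-hand side whenever

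$$
\beta\le1/4,\qquad 12\sqrt\kappa\,\beta^{-5/2}e^{-1/\beta}<tol_{in}. \tag{24}
$$

Smaller tolerances can be reached by restarting. The following rule needs $\mu$, $L$ and one additional inner product per step.

**Algorithm 1.** Restarted inner iteration with a parameter $s>0$.

1. Start (2) from the current iterate, with $p_0$ equal to the current residual.
2. After each step, stop if the residual test is satisfied. Otherwise update $s_j$ by (9).
3. As soon as $s_j\ge s$, return to step 1.

**Theorem 4.1.** *Let (3) hold with $\beta\le1/10$.*

*(i) For $s=10$, every complete cycle of Algorithm 1 takes at most $\lceil5\sqrt\kappa\rceil$ steps and divides $\|r\|_{H^{-1}}$ by more than $3$.*

*(ii) For $s=\beta^{-1/2}$, the mean reduction factor per step in every complete cycle is at most*

$$
\exp\Bigl(-\frac2{\sqrt\kappa}\Bigl[1-O\bigl(\sqrt\beta\,\log(1/\beta)\bigr)\Bigr]\Bigr)\qquad(\beta\to0),
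$$

*with an absolute implied constant.*

*Proof.* We apply Corollary 2.5 to each cycle. For (i) we may take $\beta=1/10$, and then

$$
\Phi(10)=\sqrt{26e}\,(2.2)^2e^{-5}<0.28.
$$

For (ii), we have $s/(1+\beta s)\ge s-1$, so $-\log\Phi(s)\ge s-O(\log s)$. Divide this by the cycle length, which is at most $(s+2)\sqrt\kappa/2$. $\square$

## 5. Examples

The numbers in this section are evaluations of the bounds proved above.

**Example 5.1.** Let $A$ be the matrix of the Oseen form

$$
\nu(\nabla\mathbf u,\nabla\mathbf v)+((\mathbf w\cdot\nabla)\mathbf u,\mathbf v)
$$

on a finite element subspace of $H_0^1(\Omega)^2$, where $\mathbf w$ is bounded and divergence free. The first term gives $H_A$ and the second gives $K$. Let $M$ be the mass matrix, and let $C_\Omega$ be the Poincaré constant, so that $\|\mathbf u\|_{L^2}\le C_\Omega\|\nabla\mathbf u\|_{L^2}$. Then

$$
H_A\succeq\frac{\nu\lambda_{\min}(M)}{C_\Omega^2}I,\qquad |v^TKu|\le\|\mathbf w\|_\infty\sqrt{\lambda_{\max}(M)/\nu}\;\|v\|\,\|u\|_{H_A}.
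$$

Thus (3) holds for every $\delta\ge0$ with

$$
\beta=\sqrt{\operatorname{cond}(M)}\;\frac{C_\Omega\|\mathbf w\|_\infty}{\nu}.
$$

For standard nodal bases on quasi-uniform meshes, $\operatorname{cond}(M)$ is bounded. At small Reynolds number, unmodified CG therefore reaches a relative energy error that is exponentially small in the reciprocal of that number, uniformly in the mesh size and in $\delta$. If $\beta\le1/40$, the upper bound in (22) is less than $6\times10^{-13}$. By (24), the tolerance $10^{-6}$ of [15] is then met whenever $\kappa\le10^{12}$.

We do not claim that the matrices with $\nu=1$ used in [15] satisfy this sufficient condition.

**Example 5.2.** Let

$$
A=\begin{pmatrix}1&-0.1&0\\0.1&1&0\\0&0&1\end{pmatrix},\qquad B=\begin{pmatrix}0&0&1\end{pmatrix},\qquad r_0=\begin{pmatrix}1\\0\\0\end{pmatrix}.
$$

For every $\delta\ge0$, the inner iteration stays in the plane of the first two coordinates. Equality therefore holds in (21) with $\beta=1/10$. By (23),

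$$
\frac{\|r_k\|}{\|r_0\|}\ge\sqrt{20\pi}\,e^{-5\pi}>1.19\times10^{-6}\qquad\text{for all }k.
$$

The inner tolerance of [15] is never met, whatever $\eta$ and $\theta$ are. Algorithm 1 with $s=10$ does converge on this system, by Theorem 4.1.

## 6. Conclusion

The implementation of the GPIU2 preconditioner in [15] leads, for Oseen problems, to the standard CG recurrence on a nonsymmetric matrix. Under (3) with small $\beta$, we have shown that this recurrence obeys a Chebyshev-type bound in which $\sqrt\kappa$ grows by $2\beta$ per step. Its worst-case attainable accuracy is exponentially small in $1/\beta$, uniformly in the dimension, the condition number and the augmentation parameter. For $\beta\le1/10$, a restart rule gives arbitrary accuracy at a cost of $O(\sqrt\kappa)$ steps per digit. The constant in the exponent of the attainable accuracy is $\pi/2$ for $\kappa=1$, and its value for $\kappa>1$ remains open.
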